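# PROJECTION METHODS FOR MULTIVALUED QUASI-VARIATIONAL INEQUALITIES: THE COST OF ARBITRARY SELECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract-** Salahuddin's projection method for multivalued quasi-variational inequalities uses an arbitrary element of $T(u_n)$ at each step. We determine how well any method can do with this information in the special case $u\in T(u)$, where $T$ is a Hausdorff contraction with constant $\chi\in(0,1)$ whose values are closed convex subsets of the unit ball. In $\mathbb R^d$, for fixed $d\ge2$ and $\chi$, the best deterministic method needs $\varepsilon^{-(d-1)}$ evaluations to reach residual $\varepsilon$, up to a constant factor if $d=2$ and a power of $\log(1/\varepsilon)$ if $d\ge3$. In an infinite-dimensional Hilbert space, one step gives residual at most $\chi$, and no method can guarantee less than an absolute constant times $\chi$.

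**Key words -** Multivalued quasi-variational inequality, Projection method, Multivalued contraction, Selection, Query complexity, Lower bound.

## 1. INTRODUCTION

Projection methods turn a multivalued variational inequality into a fixed point problem for a multivalued contraction. The method of Salahuddin [10, Algorithm 2.1] allows any choice of $y_n\in T(u_n)$, and [10, Theorem 2.1] asserts strong convergence. The proof gives a geometric rate, but it bounds the distance between arbitrary elements of two sets by their Hausdorff distance, which is not valid.

The usual remedy is to choose the elements by the rule of Nadler [8]; see, for example, [11]. This requires nearest or almost nearest points of the sets. The recent complexity classification of Nadler's theorem by Vlatakis-Gkaragkounis and Xiong [12] also assumes access to nearest points.

In this paper, we ask what can be achieved with arbitrary elements when the algorithm may be redesigned freely. In $\mathbb R^d$, $d\ge2$, we show that the optimal deterministic exponent of $1/\varepsilon$ is $d-1$, however small the contraction constant is. This is the exponent that Chen and Deng [3], improving on Hirsch, Papadimitriou and Vavasis [4], found for Brouwer fixed points with no contraction at all. In infinite dimension, we show that no method converges on all instances.

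The bounds for Brouwer's problem do not apply directly, because a fixed point of $T$ need not be near a fixed point of the selection. For instance, every mapping into the unit ball is a selection of the constant mapping whose value is that ball. We know of no earlier lower bound for convex-valued contractions under arbitrary selections.

Our upper bound adapts the bisection idea of [3], and the encoding of a path in a vector field goes back to [4]. The new step places the path on a Lipschitz graph of unknown height, which is compatible with contractivity. We then construct a path on such a graph that evades almost $\varepsilon^{-(d-1)}$ queries. Its rule of leaving crowded regions at every scale resembles the strategies for the angel game in [2, 5].

Let $H$ be a real Hilbert space. We write $d_H$ for the Hausdorff metric and $B(q,r)$ for a closed ball. The problem of [10] is to find $u\in H$, $x\in M(u)$, $y\in T(u)$ with $g(u)\in K(u)=m(u)+K$ and

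$$\langle A(g(u))-A(f(u))+\rho N(x,y),\,v-g(u)\rangle+\rho b(u,v)-\rho b(u,g(u))\ge0\quad\text{for all }v\in K(u).\tag{1.1}$$

Take $K=H$, $f=g=I$, $m=A=0$, $b=0$, $M(u)=\{u\}$, $N(x,y)=x-y$ and $\rho=1$. Then the problem and the method of [10] become, respectively,

$$u\in T(u)\qquad\text{and}\qquad u_{n+1}\in T(u_n).\tag{1.2}$$

Here the constants of $f,g,M,N$ equal 1, and those of $A,m,b$ can be taken arbitrarily small. In the limit, the conditions of [10, Theorem 2.1] reduce to the strict inequality $\chi<1$ for the Lipschitz constant of $T$. So every instance below satisfies the hypotheses of that theorem.

**Definition 1.1-** For $0<\chi<1$, let $\mathcal T_\chi(H)$ be the class of mappings $T$ from $H$ to the nonempty closed convex subsets of $B(0,1)$ with $d_H(T(u),T(v))\le\chi\|u-v\|$. The *residual* is $r_T(u)=\operatorname{dist}(u,T(u))$.

The residual is at most twice the distance from $u$ to the solution set, so our lower bounds also apply to that distance. For comparison, the nearest-point iteration $u_0=0$, $u_{n+1}=\operatorname{Proj}_{T(u_n)}(u_n)$ gives $r_T(u_n)\le\chi^n$ in every dimension.

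**Definition 1.2-** A *selection* of $T$ is a mapping $s$ with $s(u)\in T(u)$ for all $u$. A *selection method* evaluates $s$ at adaptively chosen points and then outputs a point. It has no other access to $T$, and its computations are unrestricted. Let $Q(d,\chi,\varepsilon)$ be the least number of evaluations with which a deterministic selection method guarantees residual at most $\varepsilon$ for every $T\in\mathcal T_\chi(\mathbb R^d)$ and every selection of $T$.

We use three known results. In the first two, $\Lambda\ge1$ and $a,a'\in(0,1)$ are absolute constants.

**Lemma 1.1 [6]-** The ball $B(0,1/2)$ of $\ell^2$ has a $\Lambda$-Lipschitz self-mapping $G$ with $\|G(x)-x\|>a$ for all $x$.

**Lemma 1.2 [9; see also 1, Theorem 5.1]-** Let $n$ be large. Suppose that a randomized algorithm finds, for every $\Lambda$-Lipschitz self-mapping $G$ of $B(0,1/2)\subset\mathbb R^n$, a point with $\|G(x)-x\|\le a$ with probability at least $2/3$. Then it needs at least $2^{a'n}$ evaluations of $G$.

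**Lemma 1.3 (Hopf) [7]-** Let $\Omega\subset\mathbb R^D$ be a cube, $D\ge2$. Two Lipschitz mappings $\partial\Omega\to S^{D-1}$ of equal degree are joined by a Lipschitz homotopy. One of degree zero has a Lipschitz extension $\Omega\to S^{D-1}$.

This Lipschitz form follows from the continuous one by smoothing.

All our examples act on a product $X\times\mathbb R$, with points $u=(x,z)$, and have the form

$$T(u)=\{(y,\alpha_u(y)):y\in Y\},\tag{1.3}$$

where $Y\subset X$ is a fixed closed ball and $\alpha_u$ is an affine function with gradient of norm at most 1. If $u\mapsto\alpha_u(y)$ is $\chi$-Lipschitz for each $y\in Y$, then $T$ is $\chi$-Lipschitz. Measuring the distance to the hyperplane containing $T(u)$ gives

$$r_T(u)\ge|z-\alpha_u(x)|/\sqrt2.\tag{1.4}$$

**Lemma 1.4-** Let $X$ be a Hilbert space and let $G:X\to B(0,1/2)$ be $\Lambda$-Lipschitz. Put $V=G-I$ and $\kappa=\chi/(2\Lambda+1)$. There are mappings $T_t\in\mathcal T_\chi(X\times\mathbb R)$, $-1\le t\le1$, with the common selection $s(x,z)=(G(x),0)$, such that

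$$r_{T_t}(x,z)\ge\bigl|z-t\kappa\min\{\|V(x)\|,\|V(x)\|^2\}\bigr|/\sqrt2.\tag{1.5}$$

**Proof-** Let $\nu=\operatorname{Proj}_{B(0,1)}\circ V$. In (1.3), take $Y=B(0,1/2)$ and
$$\alpha_u(y)=t\kappa\langle\nu(x),G(x)-y\rangle.$$
The two factors of the inner product have norm at most 1, and their Lipschitz constants in $x$ are at most $\Lambda+1$ and $\Lambda$. Hence $T_t$ is $\chi$-Lipschitz. Its values lie in the unit ball because $\kappa\le1/3$. Finally, $\alpha_u(G(x))=0$, and (1.4) gives (1.5). ∎

Lemma 1.4 spends one coordinate on hiding the solutions. To obtain the exponent $d-1$, we must use that coordinate to hide a path as well.

For the rest of this section, $d\ge2$ and $D=d-1$. The letters $C,c$ denote positive constants depending only on $d$. A bar denotes the projection from $\mathbb R^D\times\mathbb R$ to $\mathbb R^D$.

Let $1/w$ be a positive integer. Divide $\Omega=[1,5]\times[-2,2]^{D-1}$ into closed *cells* of side $w$, and call their $(D-1)$-dimensional sides *faces*. Let $p_0$ be the centre of the face $F_0=\{1\}\times[0,w]^{D-1}$, and put $Z=\mathbb R^D\setminus\operatorname{int}\Omega$. Let $C_0$ bound the number of edges of the lattice $\mathbb Z^D$ that meet a set of diameter $2\sqrt D$, and put $C_1=11\sqrt D$.

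**Definition 1.3-** An oriented simple polygonal arc $\gamma\subset\mathbb R^d$ starting at $(p_0,0)$ is *admissible* if:

(A1) $\bar\gamma\setminus\{p_0\}\subset\operatorname{int}\Omega$, and $\gamma\cup(Z\times\{0\})$ is the graph of a 1-Lipschitz function on $\bar\gamma\cup Z$;

(A2) no vertex of $\bar\gamma$ except $p_0$ lies on a face, and $\bar\gamma$ misses the relative boundaries of the faces;

(A3) $\bar\gamma$ meets each face at most $C_0$ times.

The last point of $\gamma$ is its *tip*.

**Lemma 1.5-** There is a constant $c_1=c_1(d,\chi)\in(0,1)$ with the following property. For each $w$ there are a mapping $\pi:\mathbb R^d\to\mathbb R^d$ and, for each admissible $\gamma$, two mappings $T_\gamma^\pm\in\mathcal T_\chi(\mathbb R^d)$ with a common continuous selection $s_\gamma$, such that for every $u$ and $q=\pi(u)$:

(i) if an admissible $\gamma'$ is obtained from $\gamma$ by appending an arc that, together with its endpoints, misses $B(q,C_1w)$, then $s_{\gamma'}(u)=s_\gamma(u)$;

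(ii) if the tip of $\bar\gamma$ is at distance more than $\sqrt D\,w$ from $\bar q$, then $\max_\pm r_{T_\gamma^\pm}(u)\ge c_1w$.

**Proof-** *Step 1: a vector field.* We construct a $C/w$-Lipschitz mapping $\omega:\mathbb R^D\to\mathbb R^D$ that has norm 1 outside the cell containing the tip of $\bar\gamma$.

The *flux* of a face normal to $e_i$ is the signed number of its crossings by $\bar\gamma$ in the direction $e_i$. The start at $p_0$ counts as a crossing of $F_0$.

Suppose first that $D\ge2$, and orient each such face by the outward normal $e_i$. On a face of flux $j$, let $\omega$ be a Lipschitz mapping into $S^{D-1}$ of degree $(-1)^{D+1}j$ that equals $-e_1$ on the relative boundary. We use a rescaled copy of one fixed mapping for each pair $(i,j)$, and the constant $-e_1$ when $j=0$.

The arc enters and leaves each cell equally often, except for the cell containing its tip. So $\omega$ has degree zero on the boundary of every other cell, and Lemma 1.3 extends it over that cell with values in $S^{D-1}$. On the tip cell, take any Lipschitz extension into $\mathbb R^D$.

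By (A3), only finitely many flux patterns occur on a cell. Fix one extension on the unit cube for each pattern, using the constant $-e_1$ for the zero pattern, and rescale. Then $\omega$ is $C/w$-Lipschitz on $\Omega$.

On $\partial\Omega$, the field is independent of $\gamma$, equals $-e_1$ off $F_0$, and has degree $(-1)^D$. This is also the degree of $(o-x)/\|o-x\|$, where $o=3e_1$ is the centre of $\Omega$. We join these two mappings by a homotopy in two stages. First dilate the mapping on $F_0$ to $\{1\}\times[0,r]^{D-1}$, with $r$ increasing linearly from $w$ to 1. This stage is $C/w$-Lipschitz and ends at a mapping independent of $w$. Then apply one fixed homotopy from Lemma 1.3.

Use this homotopy radially to extend $\omega$ over $\Omega'=o+2(\Omega-o)$, and put $\omega(x)=(o-x)/\|o-x\|$ outside $\Omega'$.

If $D=1$, put $\omega=1$ at the grid points of flux 1 and $\omega=-1$ at the other grid points. Interpolate linearly, and extend by constants outside $\Omega$.

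Fix a Lipschitz function $\beta\ge1$ that equals $x_1$ on $\Omega$ and $\|o-x\|$ outside $\Omega'$. Put
$$V=\beta\omega,\qquad G=I+V,\qquad \nu=\operatorname{Proj}_{B(0,1)}\circ V,\qquad G_0=\operatorname{Proj}_{\{0\}\times[-2,2]^{D-1}}.$$
Since $G=o$ outside $\Omega'$, the mappings $G$ and $\nu$ are $C/w$-Lipschitz, and $\|G\|,\|G_0\|\le R$ for some $R=R(d)$. Moreover:

- $\|V\|\ge1$ outside the tip cell;
- $G$ is independent of $\gamma$ on $Z$;
- on each cell, $G$ is determined by the fluxes of its faces;
- $G=G_0$ on each cell that misses $\bar\gamma$.

*Step 2: a height function.* Let $h$ be the function on $E=\bar\gamma\cup Z$ given by (A1). Extend it by
$$h(x)=\min_{p\in E}\{h(p)+2\|x-p\|\}.\tag{1.6}$$
The extension is 2-Lipschitz and vanishes on $Z$, so $|h|\le4$.

Let $p'$ be a nearest point of $E$ to $x$, at distance $r$. For $p\in E$,
$$h(p)+2\|x-p\|\ge h(p')-r+\|x-p\|,$$
while $h(x)\le h(p')+2r$. Hence every minimizer in (1.6) lies within $3\operatorname{dist}(x,E)$ of $x$.

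*Step 3: the contractions.* For a small $\kappa>0$ and $u=(x,z)$, put
$$\tau=\frac{z-\kappa x_1h(x)}{\kappa w},\qquad \psi=(1-|\tau|)^+,\qquad \theta=\min\{1,(2-|\tau|)^+\}.$$
Define $T_\gamma^\pm$ by (1.3), with $Y=B(0,R)$ and
$$\alpha_u^\pm(y)=\kappa h(x)y_1\pm\kappa^2w\psi\,\langle\nu(x),G(x)-y\rangle.$$
The function $\psi$ is $C/(\kappa w)$-Lipschitz, so $u\mapsto\alpha_u^\pm(y)$ is $C\kappa$-Lipschitz for $y\in Y$. Fix $\kappa\le1/6$ with $C\kappa\le\chi$. The gradients of $\alpha_u^\pm$ then have norm at most 1, and the values of $T_\gamma^\pm$ lie in $B(0,2R)$.

Define
$$y(u)=\theta G(x)+(1-\theta)G_0(x),\qquad s_\gamma(u)=\bigl(y(u),\,\kappa h(x)y_1(u)\bigr).$$
Where $\psi\ne0$, we have $y(u)=G(x)$. Thus $s_\gamma$ is a continuous selection of both mappings. Put $\pi(u)=(x,z/(\kappa x_1))$ for $x\in\Omega$, and $\pi(u)=(x,0)$ otherwise.

*Step 4: proof of (i).* If $x\in Z$, then $s_\gamma(u)$ does not depend on $\gamma$. So let $x\in\operatorname{int}\Omega$. There is nothing to prove if both selections equal $(G_0(x),0)$.

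Otherwise, since the first coordinate of $G_0$ is zero, one of the two arcs has $|\tau|<2$ and $G(x)\ne G_0(x)$. That arc, and hence $\gamma'$, has a point $(p,p_d)$ above a cell containing $x$. It satisfies
$$\|p-x\|\le\sqrt D\,w,\qquad |p_d-q_d|\le(2+2\sqrt D)w.$$
By (A1), every point of $\gamma'$ above $B(x,3\sqrt D\,w)$ is within $(2+9\sqrt D)w\le C_1w$ of $q$. It therefore does not belong to the appended arc.

So $\gamma$ and $\gamma'$ coincide above this ball. The ball contains the cell, and by Step 2 it contains the minimizers in (1.6) for both arcs. Hence $G(x)$ and $h(x)$ are the same for the two arcs, which proves (i).

*Step 5: proof of (ii).* Here $\|V(x)\|\ge1$, so
$$z-\alpha_u^\pm(x)=\kappa w\bigl(\tau\mp\kappa\psi\|V(x)\|\bigr).$$
For one sign, the absolute value is at least $\kappa w(|\tau|+\kappa\psi)\ge\kappa^2w$. By (1.4), the corresponding residual is at least $\kappa^2w/\sqrt2$.

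Finally, replace $T_\gamma^\pm(u)$, $s_\gamma(u)$ and $\pi(u)$ by $T_\gamma^\pm(2Ru)/(2R)$, $s_\gamma(2Ru)/(2R)$ and $\pi(2Ru)$. This keeps the Lipschitz constant, puts the values in the unit ball, and divides residuals by $2R$. ∎

We next construct a large family of admissible arcs.

**Definition 1.4-** Let $\mu\ge8$ be even, let $k\ge1$, and put $w=\mu^{-k}$ and $\ell_j=\mu^jw$. Let $P$ be the following simple path in $\mathbb Z^D$ from $0$ to $\mu e_1$. It first steps to $e_1$. It then sweeps the rows
$$\{1,\dots,\mu-2\}\times\{v\},\qquad v\in\{0,\dots,\mu-2\}^{D-1},$$
alternately forwards and backwards, starting with $v=0$ and always passing to an adjacent row. The number of rows is odd, so the sweep ends at $x_1=\mu-2$. The path steps to $x_1=\mu-1$, goes to $(\mu-1)e_1$ by a shortest lattice route, and steps to $\mu e_1$. The number of edges inside rows is
$$L=(\mu-3)(\mu-1)^{D-1}.$$

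We form a tree of oriented edges. Its root $[p_0,p_0+e_1]$ has level $k$ and is *refinable*. Suppose that a refinable edge $e$ of level $j\ge1$ occupies the segment $[p,p+\ell_je_1]$. Its children are the edges of $p+\ell_{j-1}P$, traversed in the direction of $e$. They have level $j-1$, and those inside rows are refinable. The inner vertices of this copy of $P$ also have level $j-1$.

The $L^k$ refinable edges of level 0 are called *stations*. They are ordered by the direction of travel. For a nonempty set $S$ of stations, start from the root and successively replace every proper ancestor of a station of $S$ by its children. Cut the resulting path at the initial point of the last station of $S$, and call it $\Gamma_S$.

Put $\delta=1/(4\mu^2)$. A *shift* assigns to each vertex $p$ of $\Gamma_S$ of level $j$ a vector $\zeta(p)\in B(0,\delta\ell_j)\subset\mathbb R^d$, with $\zeta(p_0)=0$. We extend $\zeta$ affinely along the edges of $\Gamma_S$. The *shifted arc* is $\{(x,0)+\zeta(x):x\in\Gamma_S\}$.

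**Lemma 1.6-** Every shifted arc that satisfies (A2) is admissible.

**Proof-** For a refinable edge $e=[p,p+\ell_je_1]$ with $j\ge1$, put
$$R_e=p+\ell_j\bigl([1/\mu,1-1/\mu]\times[0,1-1/\mu]^{D-1}\bigr).$$
The first and last children of $e$ lie on $e$ and are not refinable. All other children lie in $R_e$, and so do their boxes. By induction, so do all further descendants.

Let $e'\ne e$ be a sibling of $e$, and take $R_{e'}$ to be empty if $e'$ has no children. Then
$$\operatorname{dist}(R_e,\,e'\cup R_{e'})\ge\ell_j/\mu.\tag{1.7}$$
Indeed, $e$ and $e'$ are edges of the lattice $p_0+\ell_j\mathbb Z^D$. If their ranges of $x_1$ differ, the first coordinate gives (1.7). Otherwise another coordinate does.

The endpoints of an edge of level $j$ in $\Gamma_S$, other than $p_0$, have level $j$ or $j+1$. Hence
$$\|\zeta\|\le\delta\mu\ell_j\quad\text{on all edges of }\Gamma_S\text{ of level at most }j,\tag{1.8}$$
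and $\zeta$ is $2\delta\mu$-Lipschitz along each edge.

Let $x,x'$ lie on distinct edges $E,E'$ of $\Gamma_S$. These equal or descend from distinct siblings $e,e'$ of some level $j$. If $\|x-x'\|\ge\ell_j/\mu$, then (1.8) gives
$$\|\zeta(x)-\zeta(x')\|\le\tfrac12\|x-x'\|.\tag{1.9}$$

Suppose instead that $\|x-x'\|<\ell_j/\mu$. By (1.7), $E$ is $e$ or its first or last child, and likewise for $E'$. The lattice edges $e,e'$ must then share an endpoint $p$, where they form an angle of at least $\pi/2$. Thus
$$\|x-p\|,\ \|x'-p\|\le\|x-x'\|<\ell_j/\mu,$$
so $p$ is an endpoint of both $E$ and $E'$. Since $4\delta\mu\le1/2$, we obtain (1.9) again. The case $x=x'$ shows that only consecutive edges meet, so $\Gamma_S$ is simple.

Put $\zeta=0$ on $Z$. On the first edge, $\|\zeta(x)\|\le\delta\operatorname{dist}(x,Z)$. On the rest of $\Gamma_S$, we have $\operatorname{dist}(x,Z)\ge1/\mu$ and $\|\zeta(x)\|\le\delta$. So (1.9) holds on all of $\Gamma_S\cup Z$.

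Consequently, $x\mapsto x+\bar\zeta(x)$ fixes $Z$ and shrinks no distance on $\Gamma_S\cup Z$ by more than a factor of 2. Together with (1.9), this gives (A1). The preimage of a face has diameter at most $2\sqrt D\,w$, so it meets at most $C_0$ edges of $\Gamma_S$. By (A2), each shifted edge passes above the face at most once, which gives (A3). ∎

**Lemma 1.7-** Let $n\ge1$. Suppose that either

(a) $w=\mu^{-k}$ and $n\le cL^k/(k^2\mu^{3d-1})$, or

(b) $d=2$ and $n\le c/w$,

where $c=c(d)$ is small enough. Let $q_1,\dots,q_n\in\mathbb R^d$ be revealed one at a time. Then one can choose admissible arcs $\gamma_0,\dots,\gamma_n$, with $\gamma_t$ depending only on $q_1,\dots,q_t$, such that for $1\le t\le n$:

(i) either $\gamma_t=\gamma_{t-1}$, or $\gamma_t$ is obtained by appending an arc that, together with its endpoints, misses $B(q_i,C_1w)$ for all $i<t$;

(ii) the tip of $\bar\gamma_t$ is at distance more than $\sqrt D\,w$ from $\bar q_t$.

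**Proof-** *Case (a).* Call $q$ *near* a refinable edge $e$ of level $j\ge1$ if $\operatorname{dist}(\bar q,e)\le2C_1\ell_j$. A point is near at most $C$ refinable edges of each level, since these are distinct lattice edges. The children of $e$ lie within $\sqrt D\,\ell_j$ of $e$ and are shifted by at most $\ell_j$. Therefore
$$q\text{ not near }e\ \Longrightarrow\ \bar q\text{ is farther than }C_1w\text{ from the projection of every shifted child of }e.\tag{1.10}$$

We first estimate the probability that a shifted edge meets a given ball. Give the endpoints of an edge of level $i$ independent shifts, each uniform in its allowed ball. The shifted edge has length at most $2\ell_i$. Divide it into $\mu^i$ equal parts. If it meets $B(q,C_1w)$, then one of the $\mu^i+1$ division points lies in $B(q,(C_1+2)w)$.

In each division point, one of the two shifts has coefficient at least $1/2$. Conditioning on the other shift bounds the probability of meeting the ball by
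$$(\mu^i+1)\left(\frac{2(C_1+2)w}{\delta\ell_i}\right)^d\le C\mu^{2d-iD}.$$

By (1.8), at most $C$ children of a given edge can meet $B(q,C_1w)$, whatever their shifts. Let $e$ have level $j$, and consider those of its children whose endpoints both receive random shifts. The probability that one of them meets $B(q,C_1w)$ is at most
$$C_2\,\mu^{3d-1-jD},\tag{1.11}$$
where $C_2=C_2(d)\ge1$. Put
$$n_j=\frac{\mu^{jD}}{4kC_2\,\mu^{3d-1}},\qquad 1\le j\le k.$$

A refinable edge of level $j\ge1$ is *crowded at time $t$* if at least $n_j$ of the points $q_1,\dots,q_t$ are near it. Since $n_1<1$, none of these points is near an uncrowded edge of level 1. A station is *free* if it has no crowded ancestor.

At most $Ct/n_j$ edges of level $j$ are crowded, and each has $L^j\le\mu^{jD}$ stations below it. Summing over $j$, we find that at most $Ck^2\mu^{3d-1}t$ stations are not free. So a free station exists for every $t\le n$. Let $\lambda_t$ be the first one. Crowded edges stay crowded, so $\lambda_0\le\lambda_1\le\cdots$.

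We take $\gamma_t$ to be a shifted copy of $\Gamma_{\{\lambda_0,\dots,\lambda_t\}}$, keeping all shifts chosen earlier. For $t=0$, choose any shifts that give (A2). If $\lambda_t=\lambda_{t-1}$, nothing changes.

Otherwise, the path is extended by the edge $\lambda_{t-1}$, followed by edges whose endpoints are both new. The descendants of any edge are consecutive in the order of travel. So each added edge is a child of a proper ancestor of $\lambda_{t-1}$ or of $\lambda_t$. There are at most $2k$ such ancestors, and none is crowded at time $t-1$.

Give the new vertices independent uniform shifts. By (1.10), the shifted edge $\lambda_{t-1}$ misses all balls $B(q_i,C_1w)$ with $i<t$, because none of these $q_i$ is near its parent. By (1.10), (1.11) and the definition of $n_j$, the other added edges meet one of these balls with probability at most $2k\cdot\frac1{4k}=\frac12$.

Condition (A2) holds almost surely. Hence some choice of shifts gives both (A2) and (i), and the resulting arc is admissible by Lemma 1.6. Finally, $q_t$ is not near the parent of $\lambda_t$, so (1.10) gives (ii).

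*Case (b).* Column $i\ge1$ consists of the *sites* $(1+(i-\frac12)w,\,jw)$, $j\in\mathbb Z$. Let $\gamma_0$ join $(1,0)$ to the site of height 0 in column 1. Each later step advances one column and changes the height by $-w$, $0$ or $w$. Such an arc is admissible if it ends in a column $i\le1/w$.

A point $q$ *blocks* the sites within distance $(C_1+2)w$ of it. Let $b_i$ be the number of sites in column $i$ blocked by $q_1,\dots,q_t$. Then $\sum b_i\le Ct$. Call column $i$ *free at time $t$* if
$$b_i+\dots+b_{i+r}\le r\quad\text{for every }r\ge0.$$
Working from left to right, cover the columns that are not free by disjoint intervals, each containing at least as many blocked sites as columns. This shows that the first free column $i_t$ satisfies $i_t\le Ct+1\le1/w$. Clearly $i_t\ge i_{t-1}$.

Suppose that $\gamma_{t-1}$ ends in column $i_{t-1}$, and consider the blocked sites at time $t-1$. The tip is not blocked. A nonempty finite set of sites in one column has at least two more neighbours in the next column than it has elements. So the number of sites reachable from the tip in $r$ steps through unblocked sites is at least
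$$1+2r-(b_{i_{t-1}+1}+\dots+b_{i_{t-1}+r})\ge1+r.$$
We can therefore extend the arc to column $i_t$ through unblocked sites. Each step has length at most $\sqrt2\,w$, which gives (i).

The point $q_t$ blocks a site in every column within distance $w$ of $\bar q_t$. Column $i_t$ has no blocked site at time $t$, so (ii) follows. ∎

## 2. MAIN RESULTS

In this section, we give a bisection method for the inclusion in (1.2) and prove that it is nearly optimal among deterministic methods in each fixed dimension. We then find the order of the accuracy that is attainable independently of the dimension.

**Algorithm 2.1-** Given $0<\varepsilon\le\chi$, let $J$ be the least power of 2 with $4\chi\sqrt d/J\le\varepsilon$. Divide $[-2,2]^d$ into $J^d$ equal cubes, and triangulate this grid without adding vertices. Let $\tilde s$ be the piecewise affine interpolant of $s$.

Start with the box $[-2,2]^d$, and evaluate $s$ at the grid points of its boundary. Cycling through the coordinate directions, repeat the following steps.

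1. Halve the current box, and evaluate $s$ at the grid points of the cut.
2. If $\tilde s$ has a fixed point on the cut, output it.
3. Otherwise keep a half on which $I-\tilde s$ has nonzero degree at $0$.

When a single grid cube remains, output a fixed point of $\tilde s$ in it.

**Theorem 2.1-** Let $d\ge2$ and $0<\chi<1$. There are positive constants $c_{d,\chi}$ and $C_d$ such that, for all sufficiently small $\varepsilon>0$,
$$\frac{c_{d,\chi}}{\varepsilon^{d-1}\log^{4d}(1/\varepsilon)}\le Q(d,\chi,\varepsilon)\le C_d\Bigl(\frac\chi\varepsilon\Bigr)^{d-1}.$$
For $d=2$, the logarithmic factor can be omitted. The lower bounds hold even if only continuous selections are allowed.

**Proof-** Since $\|\tilde s\|\le1$, the mapping $I-\tilde s$ has degree 1 on the initial box. The degree is additive and is determined by boundary values, which the algorithm knows. So Algorithm 2.1 is well defined and finds a fixed point $u$ of $\tilde s$. It uses at most
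$$C\sum_{i\ge0}(2^{-i}J)^{d-1}\le C_d(\chi/\varepsilon)^{d-1}$$
evaluations.

The output is a convex combination $u=\sum t_is(v_i)$ with $\|v_i-u\|\le4\sqrt d/J$. As $T(u)$ is convex,
$$r_T(u)\le\sum t_i\operatorname{dist}(s(v_i),T(u))\le\chi\sum t_i\|v_i-u\|.\tag{2.1}$$
The right side is at most $\varepsilon$, which proves the upper bound.

For the lower bound, let $w$ and $n$ satisfy the hypothesis of Lemma 1.7, with $c_1w>\varepsilon$. Consider a deterministic method that makes at most $n-1$ evaluations. We may assume that it makes exactly $n-1$.

When it asks for $s(u_t)$, apply Lemma 1.7 to $q_t=\pi(u_t)$ and answer $s_{\gamma_t}(u_t)$. Call its output $u_n$, and apply the lemma once more to $q_n=\pi(u_n)$. By Lemma 1.7(i) and Lemma 1.5(i),
$$s_{\gamma_n}(u_t)=s_{\gamma_t}(u_t)\quad\text{for all }t<n.$$
Thus all the answers come from the single continuous mapping $s_{\gamma_n}$, which is a selection of both $T^+_{\gamma_n}$ and $T^-_{\gamma_n}$. By Lemma 1.7(ii) and Lemma 1.5(ii), one of these has residual at least $c_1w>\varepsilon$ at $u_n$. Hence $Q(d,\chi,\varepsilon)\ge n$.

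For $d=2$, let $1/w$ be the largest integer with $c_1w>\varepsilon$. Case (b) of Lemma 1.7 gives $Q(2,\chi,\varepsilon)\ge c_{2,\chi}/\varepsilon$.

For general $d$, let $\mu$ be the least even integer with $\mu\ge\log(1/\varepsilon)$. Let $k$ be the largest integer with $c_1\mu^{-k}>\varepsilon$. For small $\varepsilon$, we have $1\le k\le\mu$ and $\mu^k\ge c_1/(\mu\varepsilon)$. Also,
$$L^k\ge\mu^{kD}\Bigl(1-\frac{D+2}{\mu}\Bigr)^{\mu}\ge c\,\mu^{kD}.$$
Case (a) therefore allows
$$n\ge\frac{c\,\mu^{kD}}{\mu^{3d+1}}\ge\frac{c\,c_1^{D}}{\varepsilon^{D}\mu^{4d}},$$
which is the required bound. ∎

**Theorem 2.2-** There is an absolute constant $c_2\in(0,1)$ such that the following hold for every $\chi\in(0,1)$.

(a) In every Hilbert space, for every $T\in\mathcal T_\chi(H)$, one step of (1.2) from $u_0=0$ gives $r_T(u_1)\le\chi$.

(b) If $\dim H=\infty$, there are $T^+,T^-\in\mathcal T_\chi(H)$ with a common Lipschitz selection $s$ such that
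$$r_{T^+}(u)+r_{T^-}(u)\ge2c_2\chi\quad\text{for all }u\in H.$$
Hence every sequence $(u_n)$ computed from $s$ has $\limsup r_T(u_n)\ge c_2\chi$ for one of the two mappings. For random sequences, the same holds for the expected residuals.

(c) For large $d$, a randomized selection method that reaches residual $c_2\chi$ with probability at least $3/4$, for every $T\in\mathcal T_\chi(\mathbb R^d)$ and every selection, needs at least $2^{a'(d-1)}$ evaluations. On the other hand, $Q(d,\chi,c_2\chi)\le(3/c_2)^d$.

**Proof-** Put $c_2=a^2/\bigl(12\sqrt2\,(2\Lambda+1)\bigr)$.

(a) Since $u_1\in T(0)$, we have $r_T(u_1)\le d_H(T(0),T(u_1))\le\chi\|u_1\|\le\chi$.

(b) Write $H=X\times\mathbb R$. Let $\Pi$ be the projection of $X$ onto the ball $B(0,1/2)$ of a subspace isometric to $\ell^2$, and let $G$ be given by Lemma 1.1. Since $\Pi$ is nonexpansive and fixes $G(\Pi x)$,
$$\|G(\Pi x)-x\|\ge\|G(\Pi x)-\Pi x\|.\tag{2.2}$$
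The right side exceeds $a$. Apply Lemma 1.4 to $G\circ\Pi$, and take $T^\pm=T_{\pm1}$. By (1.5), the two residuals add up to at least $\sqrt2\,\kappa a^2\ge2c_2\chi$. A sequence computed from $s$ is the same for both mappings, which gives the remaining assertions.

(c) Let $G$ be any $\Lambda$-Lipschitz self-mapping of $B(0,1/2)\subset\mathbb R^{d-1}$, and let $\Pi$ be the projection onto that ball. Apply Lemma 1.4 to $G\circ\Pi$, and run the method on the common selection. Each evaluation costs one evaluation of $G$.

Choose $t$ uniformly in $[-1,1]$. The output $(x,z)$ is independent of $t$. If $\|G(\Pi x)-x\|>a$, then (1.5) shows that the values of $t$ with $r_{T_t}(x,z)\le c_2\chi$ lie in an interval of length at most
$$\frac{2\sqrt2\,c_2\chi}{\kappa a^2}=\frac16.$$
They therefore have probability at most $1/12$. The method succeeds with probability at least $3/4$, so $\|G(\Pi x)-x\|\le a$ with probability at least $2/3$. By (2.2), the point $\Pi x$ solves the problem of Lemma 1.2, which gives the lower bound.

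For the upper bound, cover the unit ball by at most $(3/c_2)^d$ open balls of radius $c_2$, and evaluate $s$ at their centres $v_i$. Let $(\varphi_i)$ be a subordinate continuous partition of unity. By Brouwer's theorem, $u\mapsto\sum\varphi_i(u)s(v_i)$ has a fixed point in the unit ball. By (2.1), its residual is at most $c_2\chi$. ∎

**Remark 2.1-** The upper bounds extend to (1.1) when $M$ is single-valued, $T\in\mathcal T_\chi(H)$, the other data are known, and the contraction inequality in the proof of [10, Theorem 2.1] holds.

To see this, let $F_y$ be the iteration mapping of [10] with the element of $T(u)$ frozen at $y$. The estimates of [10] are valid for single-valued data and give
$$\|F_y(u)-F_{y'}(u')\|\le\theta_0\|u-u'\|+\rho\sigma\|y-y'\|,\qquad \theta_0+\rho\sigma\chi<1,$$
where $\sigma$ is the Lipschitz constant of $N$ in its second argument. If $U(y)$ is the fixed point of $F_y$, then $T\circ U\in\mathcal T_{\chi'}(H)$ with $\chi'=\rho\sigma\chi/(1-\theta_0)<1$, and $s\circ U$ is a selection of it. A point $y$ of residual at most $\varepsilon$ gives $u=U(y)$, which satisfies the inequality in (1.1) exactly, with $\operatorname{dist}(y,T(u))\le\varepsilon$.

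**Remark 2.2-** The lower bound of Theorem 2.1 is proved for deterministic methods, and the Lipschitz constants of its selections grow as $\varepsilon\to0$. We do not know whether randomization lowers the exponent, or whether a logarithmic factor can be saved when $d\ge3$.
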